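# Self-Verifying Bayesian Active Learning Can Be Asymptotically No Better Than Passive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Hanneke and Carbonell showed that, for every VC class, a self-terminating active learner that knows the prior reaches expected error $\varepsilon$ with $o(1/\varepsilon)$ expected labels. We prove that this cannot be strengthened to an advantage over passive learning with the same prior, even by a constant factor. We construct a class of VC dimension 2 and priors, each with an atom at the all-negative classifier, for which the optimal expected sample complexities of self-terminating active and passive learning under the uniform distribution have ratio tending to 1. This happens at rates $\varepsilon^{-\beta+o(1)}$ for every $\beta\in(0,1)$, and at rates within a factor $\ln^{1+o(1)}(1/\varepsilon)$ of $1/\varepsilon$. In VC dimension 1, the ratio tends to 0 whenever the passive sample complexity is unbounded.

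## 1 Introduction and Background

An active learner chooses which examples to have labeled, while a passive learner takes them as they come. In noise-free classification with a VC class, the choice helps in great generality. For any passive algorithm there is an active algorithm that needs asymptotically fewer labels, up to a constant factor in the accuracy, for every nontrivial target and distribution [BHV10, Han12]. These active algorithms cannot in general tell when they have succeeded.

Yang, Hanneke and Carbonell [YHC11] removed this difficulty for targets drawn from a known prior. They gave a self-terminating algorithm that reaches expected error $\varepsilon$ with $o(1/\varepsilon)$ expected labels, for every VC class, data distribution and prior. The general bound for passive learning in this setting is $O(d/\varepsilon)$, where $d$ is the VC dimension [HKS94]. So active learning saves an unbounded factor whenever that bound is tight. For many priors, however, passive learning also needs only $o(1/\varepsilon)$ labels, and then the theorem makes no comparison. This leaves a question.

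*For a VC class, does active learning with a known prior always save some fraction of the labels needed by passive learning with the same prior?*

We show that it does not. There is a class of VC dimension 2 on $[0,1)$, with the uniform distribution and suitable priors, on which labeling random examples and stopping at the right time is optimal up to a factor $1+o(1)$. This holds even against learners that may query arbitrary points. The common sample complexity can be at least $\varepsilon^{-1}\ln^{-1-o(1)}(1/\varepsilon)$ for all small $\varepsilon$, or can exceed any prescribed $o(1/\varepsilon)$ function along a sequence. The class is built for this purpose, and the priors put mass at least $1/2$ on the all-negative classifier.

Earlier lower bounds are of a different kind. The minimax bounds of [Das05, HY15] let the hard instance change with $\varepsilon$ and compare orders of growth. The bounds for self-verifying learners in [BHV10] require correctness for every target, and [YHC11] shows that they disappear under a known prior. The universal rates of [HKMV24] concern a fixed target. The closest result is Section 6 of [YHC11], which mixes intervals of many widths to exceed any given $o(1/\varepsilon)$ rate infinitely often, without comparing to the passive optimum. Our bound holds for a single instance as $\varepsilon\to0$ and has the exact leading constant. It is consistent with [BHV10, Han12], because each individual target in our class can be learned passively at an exponential rate. The difficulty comes from averaging over the prior.

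We borrow the mixture over scales from [YHC11], but replace its intervals. An evenly spaced grid of $1/s$ points meets every dyadic interval of width $s$, whereas $1/s$ random points miss about a $1/e$ fraction of them. We need families of sets on which no choice of points does appreciably better than random points. Random set systems of VC dimension 2 that are hard to hit go back to the $\varepsilon$-net lower bounds of [KPW92]; see [HS26] for a recent geometric version. We need to control the fraction of sets missed, with the exact exponent, and to combine infinitely many scales without raising the VC dimension. To do so we randomly thin the triangle-free line system of Wenger [Wen91]. Making independent random choices within the lines of a geometry is a familiar device in extremal combinatorics (e.g., [MV24]).

Section 2 gives definitions, Section 3 builds the example, and Section 4 proves the main result. Section 5 treats passive learners with a fixed sample size, for which a similar conclusion holds outside a set of accuracies of logarithmic density zero. Section 6 shows that VC dimension 2 is the smallest possible.

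## 2 Definitions and Preliminaries

We use the model of [YHC11]. There is an instance space $\mathcal X$ with a distribution $\mathcal D$, and a class $\mathbb C$ of classifiers $h:\mathcal X\to\{-1,+1\}$ with a prior $\pi$. The map $(h,x)\mapsto h(x)$ is assumed measurable. We identify a classifier with its positive region, so $\emptyset$ is the all-negative classifier. The target $h^*\sim\pi$ is independent of the i.i.d. sequence $X_1,X_2,\ldots\sim\mathcal D$, and $\operatorname{er}(h)=\mathcal D(h\,\triangle\, h^*)$.

An *active* algorithm knows $\varepsilon,\mathcal D,\pi$ and may be randomized. It inspects the unlabeled sequence and adaptively requests labels $h^*(X_i)$. After $N$ requests it halts and returns any measurable classifier $\hat h$. It is *correct* if $\mathbb E[\operatorname{er}(\hat h)]\le\varepsilon$.

A *passive* algorithm is the special case that requests the labels of $X_1,X_2,\ldots$ in order. Its decision to halt and its output depend only on the labeled examples seen so far and its internal randomness.

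Let $SC_{\rm act}(\varepsilon)$ and $SC_{\rm pas}(\varepsilon)$ be the infima of $\mathbb E[N]$ over correct active and correct passive algorithms. Then $SC_{\rm act}\le SC_{\rm pas}$. Both kinds of algorithm are self-terminating, so the ratio measures exactly the value of choosing the examples. We write $f\sim g$ if $f/g\to1$ as $\varepsilon\to0$.

We use Bernstein's inequality in the following form. If $Y$ is a sum of independent indicators and $\Delta>0$, then
$$\mathbb P(Y\le \mathbb EY-\Delta)\le\exp\Big(-\frac{\Delta^2}{2\operatorname{Var}Y+2\Delta/3}\Big).$$
We also use the elementary bound
$$e^{-x}-e^{-y}\ge (y-x)e^{-y}\qquad(x\le y).\tag{1}$$

## 3 An Example: Thinned Lines

We begin with a finite set system. Call three sets a *triangle* if there are three points such that each set contains exactly two of them, a different pair for each set.

**Lemma 1.** *There is an integer $b_0\ge64$ such that the following holds for every integer $b\ge b_0$. Put*
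$$q=2^{2b^2},\qquad T=\tfrac1{16}\ln q,\qquad k_g=q\,2^{-bg}\quad(1\le g\le b).$$
*There are nonempty families $\mathcal G_1,\ldots,\mathcal G_b$ of subsets of $\mathbb F_q^3$, the members of $\mathcal G_g$ having size $k_g$, with these properties.*

1. *Two distinct points lie together in at most one member of $\bigcup_g\mathcal G_g$, and no three members form a triangle.*
2. *If $S\subseteq\mathbb F_q^3$ and $t=|S|k_g/q^3\le T+1$, then at least a fraction $e^{-(1+1/b)t}$ of the members of $\mathcal G_g$ are disjoint from $S$.*

For comparison, $|S|$ random points miss a given member with probability about $e^{-t}$.

*Proof.* Choose $b$ disjoint subsets of $\mathbb F_q$, each of size $\lfloor q/b\rfloor$. The $g$-th group of lines consists of all affine lines with direction $(1,z,z^2)$ for $z$ in the $g$-th subset. Each group has $L=q^2\lfloor q/b\rfloor\ge q^3/(2b)$ lines. Independently for each line in group $g$, choose a uniformly random $k_g$-element subset of it. These subsets form $\mathcal G_g$. Note that $\sqrt q\le k_g\le 2^{-b}q$.

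Property 1 holds for every outcome. Two points determine a line, and each line carries at most one member. A triangle on points $x,x',x''$ would come from three distinct, pairwise intersecting lines, which have three distinct directions. The identity $(x'-x)+(x''-x')+(x-x'')=0$ would make these directions linearly dependent. This is impossible, by the Vandermonde determinant.

For property 2, fix $g$ and a nonempty $S$ with $t\le T+1$, and write $k=k_g$. Let $Y$ count the members of $\mathcal G_g$ disjoint from $S$. If a line contains $y$ points of $S$, its random subset misses $S$ with probability
$$\prod_{l=0}^{k-1}\Big(1-\frac y{q-l}\Big)_+\ \ge\ \Big(1-\frac y{q-k}\Big)_+^k .$$
The right side is convex in $y$. The lines of each direction partition the space, so the average of $y$ over the group is $|S|/q^2$. Put
$$v=\frac{|S|}{q^2(q-k)}=\frac{t}{k(1-k/q)}\le\frac{2(T+1)}{\sqrt q}.$$
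By Jensen's inequality, for $b$ large enough,
$$\frac{\mathbb EY}{L}\ge(1-v)^k\ge\exp\Big(-\frac{t}{(1-k/q)(1-v)}\Big)\ge e^{-(1+1/(2b))t}.$$
In particular $\operatorname{Var}Y\le L-\mathbb EY\le2Lt$.

Let $\Delta=Lte^{-2t}/(2b)$. By (1), if property 2 fails for $S$ then $Y\le\mathbb EY-\Delta$. We have $Lt\ge|S|\sqrt q/(2b)$ and $e^{-4t}\ge e^{-4}q^{-1/4}$. So, for $b$ large enough, the probability of failure is at most
$$\exp\Big(-\frac{\Delta^2}{5Lt}\Big)=\exp\Big(-\frac{Lte^{-4t}}{20b^2}\Big)\le\exp\Big(-\frac{|S|\,q^{1/4}}{40e^4b^3}\Big)\le q^{-5|S|}.$$
There are at most $q^{3m}$ sets of size $m$. The total probability of failure, over all $g$ and $S$, is therefore at most $b\sum_{m\ge1}q^{-2m}<1$. ∎

**The class.** Let $\mathcal X=[0,1)$ and let $\mathcal D$ be uniform. For $i\ge1$ put
$$b_i=b_0+\lfloor(\ln i)^{1/3}\rfloor,$$
and let $q_i,T_i,k_{i,g}$ be the parameters of Lemma 1 for $b=b_i$. Then $q_i$ is nondecreasing and unbounded, $q_{i+1}\le q_i^2$, and $q_i=i^{o(1)}$.

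Put $M_0=1$ and $M_i=(q_1\cdots q_i)^3$. The *$i$-cells* are the $M_i$ half-open dyadic intervals of length $1/M_i$. Inside each $(i-1)$-cell, identify the $q_i^3$ $i$-cells with $\mathbb F_{q_i}^3$. Each member of the family $\mathcal G_g$ for $b=b_i$ then gives a union of $i$-cells inside that $(i-1)$-cell. We call these unions the concepts of *level* $i$ and *scale* $(i,g)$.

The class $\mathbb C$ consists of all these concepts together with $\emptyset$.

**Lemma 2.** *The class $\mathbb C$ has VC dimension 2.*

*Proof.* If three points were shattered, some three concepts would form a triangle on them. Let $i$ be the least index such that the points do not all lie in one $i$-cell. They all lie in one $(i-1)$-cell $B$.

A concept of level less than $i$ contains all or none of $B$. A concept of level greater than $i$ lies inside one $i$-cell. So a concept that contains two of the points from different $i$-cells, and omits the third, has level exactly $i$ and lies in $B$.

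Suppose $x,x'$ share an $i$-cell and $x''$ lies in another. The concept for the pair $\{x',x''\}$ has level $i$, so it contains $x$ too, a contradiction. If instead the three points lie in different $i$-cells, we obtain a triangle in $\mathbb F_{q_i}^3$, contradicting Lemma 1.

For the lower bound, take two 1-cells inside a concept of level 1, a concept of level 2 inside each, and one point in each of these. The three concepts and $\emptyset$ shatter the two points. ∎

**The priors.** Number the scales $j=1,2,\ldots$ in lexicographic order, writing $j$ and $(i,g)$ interchangeably. A concept of scale $j=(i,g)$ has measure $s_j=k_{i,g}/M_i$. We have
$$\frac1{M_i}\le s_j\le\frac1{M_{i-1}},\qquad q_i^{-7}\le\frac{s_{j+1}}{s_j}\le2^{-b_i}.\tag{2}$$
Indeed, the ratio is $2^{-b_i}$ within a level, and it is $k_{i+1,1}/(q_{i+1}^3\sqrt{q_i})$ between levels.

Fix $\kappa\in[1/2,1)$. Let $(P_i)$ be a positive summable sequence such that, for some constant $\alpha$,
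$$P_{i+1}\ge q_i^{-\alpha}P_i\quad\text{for all }i.$$
Put
$$p_{i,g}=Z\,P_i\,q_i^{-(g-1)/64},$$
where $Z$ is chosen so that $\sum_jp_j=1-\kappa$. The prior gives mass $\kappa$ to $\emptyset$ and spreads mass $p_j$ uniformly over the concepts of scale $j$. We call such priors *admissible*.

The weights are chosen to control $c_j=p_js_j^2$. Within level $i$,
$$c_{j+1}/c_j=q_i^{-1/64-1/b_i}\ge q_i^{-1/32}.$$
Between levels $i$ and $i+1$, (2) gives $c_{j+1}/c_j\ge q_i^{-\alpha+(b_i-1)/64-14}$, which is at least 1 for large $i$.

Write $T(j)=T_i$ for $j=(i,g)$, and note that $q_i^{1/32}=e^{T_i/2}$. Since $T(j)$ is nondecreasing, there is a constant $K_0$ such that
$$c_j\le K_0\,e^{(J+1-j)T(J)/2}\,c_{J+1}\qquad\text{for all }j\le J.\tag{3}$$

Finally, define
$$w_j=p_js_j,\qquad F(n)=\sum_jw_je^{-ns_j}\quad(n\ge0).$$
The function $F$ is continuous, convex and strictly decreasing to 0. Let $\nu(\varepsilon)=F^{-1}(\varepsilon)$ for $0<\varepsilon<F(0)$. Then $\nu(\varepsilon)\to\infty$ as $\varepsilon\to0$.

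## 4 Main Result

We first bound the error that remains after a run of negative answers. For a finite set $S\subset\mathcal X$, let
$$R(S)=\sum_{A\in\mathbb C:\ A\cap S=\emptyset}\pi(A)\,\mathcal D(A).$$
For $n$ random points, $R$ has mean at most $F(n)$. The next lemma says that carefully chosen points do essentially no better. Each single scale is finite and can be exhausted, but (3) ensures that a finer scale takes over before this matters.

**Lemma 3.** *For every admissible prior and $\eta\in(0,1)$, there is $n_0$ such that every finite $S\subset\mathcal X$ satisfies*
$$R(S)\ge F\big((1+\eta)(|S|+n_0)\big).$$

*Proof.* It suffices to show that $R(S)\ge F((1+\eta)n)$ whenever $|S|\le n$ and $n$ is sufficiently large. Write $t_j=ns_j$.

First consider one scale $j=(i,g)$ with $t_j\le T_i$. Put $\lambda=1+1/b_i$. Let $\varphi(t)=e^{-\lambda t}$ for $t\le T_i$, and continue $\varphi$ along its tangent line for $t>T_i$. Then $\varphi$ is convex and decreasing, is at most $e^{-\lambda t}$, and is negative for $t\ge T_i+1$.

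For an $(i-1)$-cell $B$, let $y_B$ be the number of $i$-cells in $B$ that meet $S$, and put $t_B=y_Bk_{i,g}/q_i^3$. The fraction of scale-$j$ concepts in $B$ that miss $S$ is at least $\varphi(t_B)$. This follows from Lemma 1 if $t_B\le T_i+1$, and is trivial otherwise. The average of $t_B$ over the $M_{i-1}$ cells is at most $t_j$. By Jensen's inequality,
$$\text{at least a fraction }e^{-(1+1/b_i)t_j}\text{ of the concepts of scale }j\text{ miss }S.\tag{4}$$

Now let $J$ be the last index with $t_J>T(J)$. As $n\to\infty$, both $J$ and $t_J$ tend to infinity. For large $n$, (4) applies to every $j>J$, with $1/b_i\le\eta/2$. Hence
$$R(S)-F((1+\eta)n)\ \ge\ w_{J+1}\big(e^{-(1+\eta/2)t_{J+1}}-e^{-(1+\eta)t_{J+1}}\big)-\sum_{j\le J}w_je^{-t_j}.\tag{5}$$

We have $w_jt_j=nc_j$, and $t_{J+1}\le t_J/8$ by (2). So (1) shows that the first term of (5) is at least
$$\tfrac\eta2\,nc_{J+1}e^{-2t_{J+1}}\ge\tfrac\eta2\,nc_{J+1}e^{-t_J/4}.$$

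For $j\le J$, put $l=J+1-j$. Then $t_j\ge8^{l-1}t_J\ge lt_J\ge1$, so $w_j\le nc_j$. By (3) and $T(J)<t_J$,
$$\sum_{j\le J}w_je^{-t_j}\le K_0\,nc_{J+1}\sum_{l\ge1}e^{-lt_J/2}\le2K_0\,nc_{J+1}e^{-t_J/2}.$$
Since $t_J\to\infty$, the right side of (5) is nonnegative for all large $n$. ∎

**Theorem 1.** *Let $\mathbb C$ be the class of VC dimension 2 from Section 3, with $\mathcal D$ uniform. For every admissible prior,*
$$SC_{\rm act}(\varepsilon)\sim SC_{\rm pas}(\varepsilon)\sim\kappa\,\nu(\varepsilon).$$
*This remains true if active algorithms may request the labels of arbitrary points of $\mathcal X$. Moreover, for each $\kappa\in[1/2,1)$, the admissible prior can be chosen to satisfy any one of the following.*

*(a) $SC_{\rm act}(\varepsilon)=\varepsilon^{-\beta+o(1)}$, for any prescribed $\beta\in(0,1)$.*

*(b) $SC_{\rm act}(\varepsilon)\ge\varepsilon^{-1}\ln^{-1-o(1)}(1/\varepsilon)$ as $\varepsilon\to0$.*

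*(c) $\limsup_{\varepsilon\to0}SC_{\rm act}(\varepsilon)/\psi(\varepsilon)=\infty$, for any prescribed positive $\psi(\varepsilon)=o(1/\varepsilon)$.*

Part (c) identifies the limit of the comparison in [YHC11]. Their theorem implies that $SC_{\rm act}/SC_{\rm pas}\to0$ along any sequence of accuracies on which $SC_{\rm pas}=\Omega(1/\varepsilon)$. If $1/\varepsilon$ is replaced here by any function of smaller order, the ratio can instead tend to 1.

The passive algorithm in the proof rests on the following observation.

**Lemma 4.** *Let the target $A$ have level $i$ and lie in the $(i-1)$-cell $B$. Suppose a labeled sample contains two positive examples in different $i$-cells and one negative example in $B$. Then $A$ is the only concept in $\mathbb C$ consistent with the sample.*

*Proof.* The positive examples exclude $\emptyset$ and all levels greater than $i$. By Lemma 1, they also exclude every other concept of level $i$. A concept of level less than $i$ that contains them contains all of $B$, so the negative example excludes it. ∎

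*Proof of Theorem 1.*

**Lower bound for active learning.** Consider a correct algorithm that may query arbitrary points. Let $\omega$ consist of its internal randomness and the unlabeled sequence, so that $\omega$ is independent of $h^*$. Let $N_0(\omega)$ be the number of requests it makes when every answer is $-1$. Then $\mathbb E[N]\ge\kappa\,\mathbb E[N_0]$, and we may assume $\mathbb E[N_0]<\infty$.

Let $S(\omega)$ be the set of points queried on that run, and let $H(\omega)$ be its output. Every target $A$ disjoint from $S$ produces the same run. The error is then $\mathcal D(H)$ if $A=\emptyset$, and at least $\mathcal D(A)-\mathcal D(H)$ otherwise. Since $\kappa\ge1-\kappa$,
$$\mathbb E[\operatorname{er}(\hat h)\mid\omega]\ge\kappa\,\mathcal D(H)+R(S)-(1-\kappa)\mathcal D(H)\ge R(S).$$
By Lemma 3 and Jensen's inequality,
$$\varepsilon\ge\mathbb E\big[F((1+\eta)(N_0+n_0))\big]\ge F\big((1+\eta)(\mathbb E[N_0]+n_0)\big).$$
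Therefore
$$\mathbb E[N_0]\ge\frac{\nu(\varepsilon)}{1+\eta}-n_0.\tag{6}$$
As $\eta$ is arbitrary, $SC_{\rm act}(\varepsilon)\ge(\kappa-o(1))\nu(\varepsilon)$.

**Upper bound for passive learning.** Let $n=\lceil\nu(\varepsilon)\rceil$, and read the labeled examples in order. If the first $n$ labels are all negative, halt and return $\emptyset$. Otherwise, halt as soon as only one concept is consistent with the data, and return it.

An error occurs only when a nonempty target is missed by the first $n$ examples. The expected error is thus
$$\sum_jw_j(1-s_j)^n\le F(n)\le\varepsilon,$$
so the algorithm is correct.

If $h^*=\emptyset$, then $N=n$. Suppose $h^*=A$ has scale $j$, and let $\tau$ be the index of the first positive example. After time $\tau$, each example is a positive example in a new $i$-cell with probability at least $s_j/2$, until one such example appears. Each is a negative example in $B$ with probability at least $s_j$. By Lemma 4, the expected number of further examples needed is at most $3/s_j$. Hence
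$$\mathbb E[N\mid h^*=A]\le\mathbb E[\min(\tau,n)]+\mathbb P(\tau\le n)\frac3{s_j}\le4\min\Big(n,\frac1{s_j}\Big).$$
By dominated convergence,
$$\frac{\mathbb E[N]}n\le\kappa+4\sum_jp_j\min\Big(1,\frac1{ns_j}\Big)\longrightarrow\kappa.$$
This proves the asymptotic equivalence.

**Rates.** It remains to estimate $\nu$. Put $u_i=s_{i,1}$ and $\varepsilon_i=ZP_iu_i/e$. Keeping one term of $F$ gives $F(1/u_i)\ge\varepsilon_i$. So
$$\varepsilon\le\varepsilon_i\quad\Longrightarrow\quad\nu(\varepsilon)\ge1/u_i.\tag{7}$$
For (a) and (b), given a small $\varepsilon$, let $i$ be the largest index with $\varepsilon\le\varepsilon_i$. Then $\varepsilon>\varepsilon_{i+1}$, and $i\to\infty$ as $\varepsilon\to0$.

(a) Take $P_i=M_i^{1-1/\beta}$, which is admissible with $\alpha=6(1/\beta-1)$. We have $u_i=M_i^{-1+o(1)}$ and $M_{i+1}=M_i^{1+o(1)}$. Thus $\varepsilon=M_i^{-1/\beta+o(1)}$, and (7) gives $\nu(\varepsilon)\ge\varepsilon^{-\beta+o(1)}$.

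Conversely, (2) gives $p_j\le Zs_j^{1/\beta-1}$. Since $s_{j+1}\le s_j/2$,
$$F(n)\le Zn^{-1/\beta}\sum_j(ns_j)^{1/\beta}e^{-ns_j}=O(n^{-1/\beta}).$$
Hence $\nu(\varepsilon)=O(\varepsilon^{-\beta})$.

(b) Take $P_i=1/(i\ln^2(i+1))$, which is admissible with $\alpha=1$. By (2), $u_{i+1}/u_i\ge(q_iq_{i+1})^{-3}=i^{-o(1)}$. Then (7) gives
$$\varepsilon\,\nu(\varepsilon)\ge\frac{\varepsilon_{i+1}}{u_i}=\frac{ZP_{i+1}}e\cdot\frac{u_{i+1}}{u_i}\ge i^{-1-o(1)}.$$
Also $\varepsilon\le u_i\le1/M_{i-1}\le e^{-(i-1)}$, so $i\le1+\ln(1/\varepsilon)$. This proves (b).

(c) Choose $1=i_1<i_2<\cdots$ such that, for $l\ge2$, we have $\varepsilon\psi(\varepsilon)\le4^{-l}$ for all $\varepsilon\le u_{i_l}$. Take
$$P_i=\sum_{l:\ i_l\le i}2^{-l}\,2^{-(i-i_l)}.$$
This sequence is positive and summable, and $P_{i+1}\ge P_i/2$, so the prior is admissible. Also $P_{i_l}\ge2^{-l}$. At $\varepsilon=\varepsilon_{i_l}\le u_{i_l}$, with $l\ge2$, (7) gives
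$$\nu(\varepsilon)\ge\frac{ZP_{i_l}}{e\,\varepsilon}\ge\frac Ze\,2^l\,\psi(\varepsilon).\qquad∎$$

## 5 Dependence on the Stopping Rule

The passive algorithm above decides adaptively when to stop, whereas [HKS94] fixes the sample size in advance. One might also hope to recover an advantage by allowing the active learner a constant factor more error. At almost all accuracies, neither change yields an advantage beyond the factor $\kappa$ gained by stopping early on nonempty targets, and $\kappa$ can be taken arbitrarily close to 1.

Let $n_{\rm pas}(\varepsilon)$ be the least fixed sample size of a correct passive algorithm. Let $n_{\rm act}(\varepsilon)$ be the least deterministic bound on $N$ for a correct active algorithm. A set $\mathcal E\subseteq(0,1)$ has *logarithmic density zero* if
$$\int_{\mathcal E\cap[\varepsilon,1)}\frac{du}u=o(\ln(1/\varepsilon))\qquad\text{as }\varepsilon\to0.$$

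**Lemma 5.** *For every admissible prior, $K\ge1$ and $\eta>0$, we have $\nu(\varepsilon/K)\le(1+\eta)\nu(\varepsilon)$ for all $\varepsilon$ outside a set of logarithmic density zero.*

*Proof.* Put $\theta=\ln(2K)/\eta$ and $W_j=\sum_{l\ge j}w_l$. Given $\varepsilon<F(0)$, let $n=\nu(\varepsilon)$, and let $j$ be the first index with $ns_j\le\theta$. Splitting the sum for $F$ at $j$ gives
$$\varepsilon\ge e^{-\theta}W_j,\qquad F((1+\eta)n)\le\frac\varepsilon{2K}+W_j.$$
If the asserted inequality fails, then $F((1+\eta)n)>\varepsilon/K$, and so $\varepsilon\in[e^{-\theta}W_j,\,2KW_j]$.

These intervals all have the same logarithmic length. Since $W_j\le s_j$ and $s_{j+1}/s_j\to0$, only $o(\ln(1/\varepsilon))$ of them meet $[\varepsilon,1)$. ∎

**Theorem 2.** *In the setting of Theorem 1, fix an admissible prior, $K\ge1$ and $\eta>0$. For all $\varepsilon$ outside a set of logarithmic density zero,*
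$$n_{\rm act}(K\varepsilon)\ge(1-\eta)\,n_{\rm pas}(\varepsilon)\qquad\text{and}\qquad SC_{\rm act}(K\varepsilon)\ge(\kappa-\eta)\,n_{\rm pas}(\varepsilon).$$

*Proof.* Given $n$ random labeled examples, return the consistent concept if it is unique, and $\emptyset$ otherwise. This makes no error when $h^*=\emptyset$.

Suppose the target has scale $j=(i,g)$, and write $t=ns_j$ and $k=k_{i,g}$. By Lemma 4, an error requires one of three events.

- There is no negative example in $B$. This has probability at most $e^{-t}$.
- There is no positive example. This has probability at most $e^{-t}$.
- There are positive examples, all in one $i$-cell. By a union bound over the index of one of them, this has probability at most $ns_j(1-s_j(1-1/k))^{n-1}\le e\,t\,e^{-(1-1/k)t}$.

So scale $j$ contributes at most $3w_j(1+t)e^{-(1-1/k)t}$ to the expected error.

Fix $\delta\in(0,1)$. All but finitely many scales have $1/k\le\delta/2$. The finitely many others contribute an amount exponentially small in $n$. That amount is $O(F(n))$, because $F$ decays more slowly than every exponential. Hence the expected error is at most $K_1F((1-\delta)n)$, for a constant $K_1\ge1$ independent of $n$. It follows that
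$$n_{\rm pas}(\varepsilon)\le\frac{\nu(\varepsilon/K_1)}{1-\delta}+1.$$

Apply Lemma 5 at accuracy $K\varepsilon$ with the constant $KK_1$. It gives $\nu(\varepsilon/K_1)\le(1+\delta)\nu(K\varepsilon)$ outside a set of logarithmic density zero. On the other hand, (6) gives
$$n_{\rm act}(K\varepsilon)\ge(1-o(1))\nu(K\varepsilon),\qquad SC_{\rm act}(K\varepsilon)\ge(\kappa-o(1))\nu(K\varepsilon).$$
Choosing $\delta$ small enough completes the proof. ∎

## 6 Inherent Dependence on the VC Dimension

In VC dimension 1 the question of Section 1 has a positive answer, with an unbounded saving. The algorithm is the disagreement method of [CAL94], modified to ignore sets of prior measure zero. The proof uses the known tree structure of these classes (see [Ben15]), which we derive in the form needed.

**Theorem 3.** *Let $\mathbb C$ have VC dimension at most 1. For every $\mathcal D$, $\pi$ and $\delta>0$ there is a finite $m$ such that, for all $\varepsilon$,*
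$$SC_{\rm act}(\varepsilon)\le\delta\,SC_{\rm pas}(\varepsilon)+2m.$$
*In particular, if $SC_{\rm pas}(\varepsilon)\to\infty$, then $SC_{\rm act}(\varepsilon)=o(SC_{\rm pas}(\varepsilon))$.*

*Proof.* Let $V_t$ be the set of concepts that agree with $h^*$ on $X_1,\ldots,X_t$. Let $U_t$ be the set of points $x$ at which each of the two labels is assigned by a subset of $V_t$ of positive prior mass.

Almost surely $\pi(V_t)>0$ for every $t$, since a finite sample has only finitely many labelings. So if $X_t\notin U_{t-1}$, its label can be inferred correctly with probability one. We can therefore simulate any passive algorithm exactly, requesting the label of $X_t$ only when $X_t\in U_{t-1}$.

We next bound $\mathcal D(U_t)$, uniformly in the target. Condition on $h^*=f$, and put
$$\Gamma_x=\{h\in\mathbb C:h(x)\ne f(x)\}.$$
Any two of these sets are nested or disjoint. Otherwise, together with $f$, they would provide all four labelings of two points. Let $\mu(x)$ be the smaller of the prior probabilities of the two labels at $x$. Then $\pi(\Gamma_x)\ge\mu(x)$.

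Fix $\gamma>0$. Call an index $r\le t$ *exposed* if $\mu(X_r)\ge\gamma$ and $\Gamma_{X_r}$ is contained in no $\Gamma_{X_{r'}}$ with $r'\le t$ and $r'\ne r$. The sets belonging to exposed indices are pairwise disjoint, so at most $1/\gamma$ indices are exposed. By exchangeability, $t$ is exposed with probability at most $1/(\gamma t)$.

If $X_t\in U_{t-1}$, then either $t$ is exposed or $0<\mu(X_t)<\gamma$. Thus
$$\mathbb E[\mathcal D(U_{t-1})\mid h^*=f]\le\frac1{\gamma t}+\mathcal D(\{x:0<\mu(x)<\gamma\}).$$
Choose $\gamma$ small and then $t$ large. By Markov's inequality, there is an $m\ge1$ such that $\mathbb P(\mathcal D(U_m)>\delta\mid h^*=f)\le1/2$ for every $f$.

The set $U_{lm}$ is contained in each of the $l$ analogous sets formed from consecutive blocks of $m$ examples. These blocks are independent given $h^*$, so $\mathbb P(\mathcal D(U_{lm})>\delta)\le2^{-l}$. Since the sets $U_t$ decrease,
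$$\sum_{t\ge0}\mathbb P(\mathcal D(U_t)>\delta)\le2m.$$

Now let a correct passive algorithm use $N$ labels. The event $\{N\ge t\}$ and the set $U_{t-1}$ are determined before $X_t$ is drawn. The simulation is correct, and its expected number of requests is
$$\sum_{t\ge1}\mathbb E\big[\mathbb 1\{N\ge t\}\,\mathcal D(U_{t-1})\big]\le\delta\,\mathbb E[N]+2m.$$
Taking the infimum over passive algorithms proves the theorem. ∎

## References

[Ben15] S. Ben-David. 2 notes on classes with Vapnik–Chervonenkis dimension 1. arXiv:1507.05307, 2015.

[BHV10] M.-F. Balcan, S. Hanneke, and J. Wortman Vaughan. The true sample complexity of active learning. *Machine Learning*, 80(2–3):111–139, 2010.

[CAL94] D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15(2):201–221, 1994.

[Das05] S. Dasgupta. Coarse sample complexity bounds for active learning. In *Advances in Neural Information Processing Systems*, 2005.

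[Han12] S. Hanneke. Activized learning: Transforming passive to active with improved label complexity. *Journal of Machine Learning Research*, 13:1469–1587, 2012.

[HKMV24] S. Hanneke, A. Karbasi, S. Moran, and G. Velegkas. Universal rates for active learning. In *Advances in Neural Information Processing Systems*, 2024.

[HKS94] D. Haussler, M. Kearns, and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14:83–113, 1994.

[HS26] I. Hoshen and W. Samotij. Optimal lower bounds for epsilon-nets for lines in the plane. arXiv:2608.11457, 2026.

[HY15] S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16:3487–3602, 2015.

[KPW92] J. Komlós, J. Pach, and G. Woeginger. Almost tight bounds for ε-nets. *Discrete & Computational Geometry*, 7:163–173, 1992.

[MV24] S. Mattheus and J. Verstraete. The asymptotics of $r(4,t)$. *Annals of Mathematics*, 199(2):919–941, 2024.

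[Wen91] R. Wenger. Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. *Journal of Combinatorial Theory, Series B*, 52(1):113–116, 1991.

[YHC11] L. Yang, S. Hanneke, and J. Carbonell. The sample complexity of self-verifying Bayesian active learning. In *Proceedings of the 14th International Conference on Artificial Intelligence and Statistics*, 2011.
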